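# A Planner-Trader Decomposition for Hydro Scheduling without Information Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hydropower producer who sells reserve capacity must be able to serve every activation, although most of the capacity is never called. Schindler, Rujeerapaiboon, Kuhn and Wiesemann reduce the daily trading problem to a linear program by fixing the end-of-day reservoir levels one day ahead, which writes off all uncalled water. We remove this information restriction. Our planner prescribes only mean levels, and our trader solves a linear program with one nominal path and one worst-case branch per hour. For any topology and any price and inflow process, the resulting model bounds the unrestricted optimum from above. Its solutions yield almost surely feasible policies that lose, up to discretization, at most a fraction $2\sqrt{H/k}$ of gross income, where $H$ is the number of periods per day and $k$ measures storage in periods of full operation. A second bound replaces $H$ by a logarithm. Both rates are optimal in $k$, and the known exact reduction is a special case. In contrast, the information restriction can forfeit almost all revenues, however large $k$ is.

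## 1. Introduction

Hydropower plants can change their output within minutes, which makes them natural suppliers of reserve capacity. A producer who sells such capacity must hold enough water to serve any activation. Usually, only a small part of the capacity is called, and the remaining water can back another bid on the next day. Feasibility is thus governed by the worst-case water consumption, whereas revenues are governed by the average consumption.

Schindler et al. (2024) split the producer's problem between a *planner*, who sets end-of-day reservoir levels, and a *trader*, who bids on the spot and reserve markets. Their main result (Theorem 1) shows that the trader's multistage stochastic program has the same value as a small linear program, provided that the planner commits to the levels one day ahead. They regard this information restriction as crucial but probably suboptimal, and they obtain only a lower bound on the achievable revenues (Theorem 2). We know of no later work that removes the restriction or bounds its cost.

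In this paper, the producer may exempt any set $S$ of reservoirs from the restriction. Our contributions are the following.

*(i)* For every $S$, we construct a relaxation whose constraints contain no random activations and have polynomial size per day. For $S=\emptyset$, it is exact and recovers the reduction of Schindler et al.

*(ii)* We convert every solution of the relaxation into a policy that honors all bids almost surely. The relative loss is at most $2\sqrt{H/k}$, whatever the horizon. If the lower reservoir bounds do not increase over time, it is also at most $9\sqrt{\log(2RT)/k}$ for $R$ reservoirs and $T$ periods, whatever $H$. When $S$ contains all reservoirs, these guarantees refer to the unrestricted problem.

*(iii)* We show that both rates are attained up to constants, that the information restriction can lose an arbitrarily large factor, and that computing the unrestricted optimum exactly is #P-hard.

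We keep the physical simplifications of Schindler et al., including unlimited spillage and the absence of head effects. As in their work, the uncertainty in prices and inflows remains with the planner. Our error bounds are informative only for large $k$, and we report no numerical experiments.

Multi-market hydro scheduling is commonly addressed by variants of stochastic dual dynamic programming (Löhndorf et al. 2013, Helseth et al. 2016). Lauinger et al. (2024, 2025) derive exact reformulations of robust reserve constraints for a single storage device, where no dispatch across reservoirs has to be chosen.

Mean-value relaxations with square-root errors are classical in revenue management (Gallego and van Ryzin 1994). Qin et al. (2016) give policies for storage networks whose suboptimality decreases with capacity. These models do not require a day of deliveries to be guaranteed in advance.

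We borrow three ideas from other fields. Keeping a backup trajectory available along a nominal one is the principle of contingency and shielding controllers (Alsterda et al. 2019, Li and Bastani 2020). Our first policy confines a symmetric random walk by discarding steps, as do Smirnov and Vershynin (2026). Our second adapts the linear feedback and the variance estimate of the self-balancing walk of Alweiss et al. (2021). A producer can neither discard an activation nor choose its sign, so both devices must be realized through the dispatch.

Section 2 states the bidding model, Section 3 introduces the decomposition, and Section 4 presents the main theorem. Section 5 studies its sharpness. All proofs are in the appendix.

**Notation.** Vector inequalities, intervals and minima are componentwise, and $x^\pm=\max\{\pm x,0\}$. All decisions are integrable, and relations between random variables hold almost surely.

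## 2. Bidding Model

We use the model of Schindler et al. There are $D$ days of $H$ periods, called hours, and $T=DH$. Day $d$ comprises the hours $t_{d-1}+1,\dots,t_d$, where $t_d=dH$.

The $R$ reservoirs and the river form a directed acyclic graph with $A$ arcs, in which every reservoir has a path to the river. Let $M$ be its incidence matrix without the row of the river, with entry $-1$ at the tail and $+1$ at the head of each arc. In hour $t$, the producer chooses turbine flows $g_t\in[0,\overline g_t]$, pump flows $p_t\in[0,\overline p_t]$ and spills $z_t\ge0$. She produces the energy $\eta_t^\top g_t-\zeta_t^\top p_t$, where $0\le\eta_t\le\zeta_t$. Given the *net flows* $f_t=g_t-p_t+z_t$ and the inflows $\phi_t\ge0$, the levels $w_t=w_{t-1}+\phi_t+Mf_t$ must lie in $[\underline w_t,\overline w_t]$. The initial levels, bounds and efficiencies are deterministic and finite, and not all machine capacities vanish.

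The spot, reserve-up and reserve-down bids $s_t\in\mathbb R$ and $u_t,v_t\ge0$ are placed before the day begins. They oblige the producer to deliver $s_t+\kappa_t^u\rho_t^uu_t-\kappa_t^v\rho_t^vv_t$. The allocations $\kappa_t\in\{0,1\}^2$ are revealed in the first hour of the day, and the activations $\rho_t$ in hour $t$. We measure reserve bids by the largest energy that can be called, so that $\rho_t\in[0,1]^2$. Prices and inflows are called *exogenous data*. They are integrable and otherwise arbitrary. The next assumption holds in the model of Schindler et al. (see their Sections 2 and 5).

**Assumption 1.** The pairs $\kappa_1,\dots,\kappa_T,\rho_1,\dots,\rho_T$ and the exogenous data process are mutually independent. Each allocation equals $1$ with positive probability, and the support of $\rho_t$ contains $(1,0)$ and $(0,1)$.

Let $\mathcal G_t$ be generated by the exogenous data known when hour $t$ is dispatched, and $\mathcal B_d$ by those known when the bids of day $d$ are placed. Thus $\mathcal G_{t_{d-1}}\subseteq\mathcal B_d\subseteq\mathcal G_{t_{d-1}+1}$, and Schindler et al. take $\mathcal B_d=\mathcal G_{t_{d-1}}$. The inflows of day $d$ are $\mathcal B_d$-measurable. Adding the allocations and activations revealed so far to $\mathcal G_t$ and $\mathcal B_d$ gives $\mathcal F_t$ and $\mathcal I_d$, respectively.

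We substitute $b_t=s_t-v_t$, $x_t=\kappa_t^u\rho_t^u$ and $y_t=1-\kappa_t^v\rho_t^v$. The required delivery becomes $b_t+x_tu_t+y_tv_t$ with $x_t,y_t\in[0,1]$. The expected unit revenues of $b_t,u_t,v_t$ at bidding time are denoted by $\alpha_t^b,\alpha_t^u,\alpha_t^v$. They are $\mathcal B_d$-measurable by Assumption 1.

To eliminate the individual flows, we use the production function
$$Q_t(f)=\sum_{a}\min\{\zeta_{t,a}f_a,\ \eta_{t,a}f_a,\ \eta_{t,a}\overline g_{t,a}\}.$$
It is concave, piecewise linear and nondecreasing, with $Q_t(0)=0$. The following lemma isolates the spilling argument of Schindler et al.

**Lemma 1.** *The energy $e$ can be produced in hour $t$ with net flows $f$ if and only if $f\ge-\overline p_t$ and $-\zeta_t^\top\overline p_t\le e\le Q_t(f)$.*

The pair $(x_t,y_t)$ is independent of the bids, and its support contains $(0,0)$. The lower limit on the delivery therefore amounts to $b_t\ge-\zeta_t^\top\overline p_t$, and the bidding model reads
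$$
\begin{aligned}
V=\sup\ \ &\mathbb E\sum_{t}\big(\alpha_t^bb_t+\alpha_t^uu_t+\alpha_t^vv_t\big)\\
\text{s.t.}\ \ &b_t\ge-\zeta_t^\top\overline p_t,\quad u_t,v_t\ge0,\quad f_t\ge-\overline p_t,\\
&Q_t(f_t)\ge b_t+x_tu_t+y_tv_t,\\
&w_t=w_{t-1}+\phi_t+Mf_t\in[\underline w_t,\overline w_t]\qquad\forall t.
\end{aligned}\tag{C}
$$
Here, the bids of day $d$ are $\mathcal I_d$-measurable, and $f_t$ is $\mathcal F_t$-measurable.

**Approximation 1 (Partial information restriction).** For a given set $S$ of reservoirs, the levels $w_{t,r}$ with $r\notin S$ are $\mathcal I_d$-measurable in all hours $t$ of day $d$.

We denote the resulting problem by $(\mathrm C_S)$ and its value by $V_S$. Clearly $V_\emptyset\le V_S\le V$. If $S$ contains all reservoirs, then nothing is restricted and $V_S=V$.

## 3. Planner-Trader Decomposition

We first discretize the activations of each hour. Partition the range of $(x_t,y_t)$ into at most $m$ cells of positive probability. Let $J_t$ be the realized cell, and let $(x_{t,j},y_{t,j})$ be the conditional mean on cell $j$. The partitions have *mesh* $\gamma\ge0$ if
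$$x_t\le(1+\gamma)x_{t,J_t}+\gamma\,\mathbb E[x_t],\qquad y_t\le(1+\gamma)y_{t,J_t}+\gamma\,\mathbb E[y_t].\tag{1}$$
Finitely supported activations admit $\gamma=0$. In general, one may cut the $x$-axis at the points $\gamma(1+\gamma)^i\,\mathbb E[x_t]$, $i\ge0$, and the $y$-axis likewise. This achieves any $\gamma\in(0,1]$ with $m=O(\gamma^{-2}\log^2(2/(\gamma\mu)))$, where $\mu>0$ is the smallest of the means.

A *menu* for hour $t$ assigns net flows $f(j)$ to each possible value $j$ of a random index $J$. We write $\pi_j=\mathbb P[J=j]$ and $\hat f=\sum_j\pi_jf(j)$. Each value $j$ comes with call levels $(x_j,y_j)$. There are three kinds of menus.

| Kind | Index $J$ | Call levels |
|---|---|---|
| nominal | $J_t$ | $(x_{t,j},y_{t,j})$ |
| backup | $\kappa_t^u$ | $(j,1)$ |
| opening | constant | $(1,1)$ |

Given bids and mean levels $\hat w_t$ with $\hat w_0=w_0$, every entry of a menu for hour $t$ must satisfy
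$$
\begin{aligned}
&f(j)\ge-\overline p_t,\qquad Q_t(f(j))\ge b_t+x_ju_t+y_jv_t,\\
&(\phi_t+Mf(j))_r=\hat w_{t,r}-\hat w_{t-1,r}\qquad\forall r\notin S.
\end{aligned}\tag{2}
$$

A *plan* consists of bids, mean levels, a nominal menu $f_t$ for each hour, and branches. For $t_{d-1}\le t<t_d$, the *branch leaving at $t$* consists of menus $f^t_\tau$ for $\tau=t+1,\dots,t_d$. These are opening menus if $t=t_{d-1}$ and backup menus otherwise. A branch describes how to finish the day if all remaining activations are maximal. Plans must be feasible in the *reduced bidding model*
$$
\begin{aligned}
\hat V_S=\sup\ \ &\mathbb E\sum_t\big(\alpha_t^bb_t+\alpha_t^uu_t+\alpha_t^vv_t\big)\\
\text{s.t.}\ \ &b_t\ge-\zeta_t^\top\overline p_t,\quad u_t,v_t\ge0,\quad\text{all menus satisfy (2)},\\
&\hat w_t=\hat w_{t-1}+\phi_t+M\hat f_t\in[\underline w_t,\overline w_t]\qquad\forall t,\\
&\hat w_t+\sum_{i=t+1}^{\tau}\big(\phi_i+M\hat f^t_i\big)\in[\underline w_\tau,\overline w_\tau]\qquad\forall d,\ t_{d-1}\le t<\tau\le t_d.
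\end{aligned}\tag{3}
$$
Plans depend on exogenous data only. On day $d$, the bids, the opening branch and the levels outside $S$ are $\mathcal B_d$-measurable. The nominal menu of hour $t$ and the backup branch leaving at $t$ are $\mathcal G_t$-measurable.

Problem (3) has fixed recourse, and each day contributes $O(AH(H+m))$ variables and linear constraints. If the exogenous data follow a finite scenario tree, it is a finite linear program.

Suppose in particular that exogenous data arrive only between days, so that $\mathcal G_t=\mathcal B_d$ throughout day $d$. The trader then solves a single deterministic linear program: she maximizes the revenues of day $d$ subject to that day's constraints in (3), given $\hat w_{t_{d-1}}$ and $\hat w_{t_d}$. The planner chooses these $\mathcal B_d$-measurable *mean* levels to maximize the expected sum of the trader's optimal values. The results below also cover exogenous news that arrives during the day.

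## 4. Reduction of the Bidding Model

We first show that (3) is a relaxation. In particular, its branches introduce no conservatism.

**Proposition 1.** *For every $S$, we have $V_S\le\hat V_S$.*

For $S=\emptyset$, the relaxation is exact. This case is the reduction of Schindler et al.

**Proposition 2.** *Both $V_\emptyset$ and $\hat V_\emptyset$ equal the optimal value of* (C) *under the restriction that each end-of-day level $w_{t_d}$ is $\mathcal I_d$-measurable.*

For $S\ne\emptyset$, the actual levels fluctuate around their means, and we need room to absorb these fluctuations.

**Assumption 2.** There are spills $z_t^\circ\ge0$, which are $\mathcal B_d$-measurable on day $d$, such that the levels $w_t^\circ$ obtained with all machines off lie in $[\underline w_t+c,\overline w_t-c]$ for all $t\ge1$. Here, $c_r>0$ for $r\in S$ and $c_r=0$ otherwise.

For constant bounds that contain $w_0$, one may take $c_r=\min\{w_{0,r}-\underline w_r,(\overline w_r-\underline w_r)/2\}$ for $r\in S$. The assumption then only asks that these reservoirs start above their lower bounds.

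Let $\Delta_r$ be the maximum over $t$ of the sum of $\overline g_{t,a}+\overline p_{t,a}$ over the arcs incident to $r$. We define the *storage index* $k$ by
$$\nu_r=\frac{\Delta_r+\sum_{r'\notin S}\Delta_{r'}}{c_r}\quad(r\in S),\qquad\frac1k=\sum_{r\in S}\nu_r.$$
For a single reservoir without a pump, $k$ is the number of hours for which the margin $c_r$ can feed the turbine. The *gross income* of a plan is
$$\Gamma=\mathbb E\sum_t\big[(\alpha_t^bb_t)^++(\alpha_t^uu_t)^++(\alpha_t^vv_t)^+\big].$$

**Proposition 3.** *Let $S\neq\emptyset$ satisfy Assumption 2. Every plan with objective value $\Pi$ and gross income $\Gamma$ yields a feasible policy for $(\mathrm C_S)$ that earns at least $\Pi-(2\sqrt{H/k}+2\gamma)\Gamma$.*

This policy tracks the distribution of an auxiliary random walk in $\mathbb R^S$. It scales down the reserve bids by the probability that the walk is near the boundary of a box. It does not use the backup branches, which can thus be dropped when $k\gg H$.

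Proposition 3 says nothing about reservoirs that can be emptied within a day. For these, we steer the levels toward their means by the explicit linear feedback (5) in the appendix, and we switch to a branch when necessary.

**Proposition 4.** *If, in addition, $\underline w_t$ is nonincreasing in $t$, then every plan yields a feasible policy for $(\mathrm C_S)$ that earns at least $\Pi-(9\sqrt{\log(2RT)/k}+2\gamma)\Gamma$.*

Let $\Lambda$ be the supremum of the gross incomes of all plans. The opening branches bound the bids, so that
$$\Lambda\le\sum_t(\eta_t^\top\overline g_t+\zeta_t^\top\overline p_t)\,\mathbb E\big[|\alpha_t^b|+|\alpha_t^u|+|\alpha_t^v|\big].$$
Propositions 1–4 together give our main theorem.

**Theorem 1.** *Under Assumption 1, we have $V_\emptyset=\hat V_\emptyset$. For every $S\ne\emptyset$ that satisfies Assumption 2,*
$$\hat V_S-(\varepsilon+2\gamma)\Lambda\ \le\ V_S\ \le\ \hat V_S\qquad\text{with}\qquad\varepsilon=2\sqrt{H/k}.$$
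*If the lower reservoir bounds are nonincreasing, the same holds with*
$$\varepsilon=\min\Big\{2\sqrt{H/k},\ 9\sqrt{\log(2RT)/k}\Big\}.$$
*When $S$ contains all reservoirs, these bounds apply to the unrestricted value $V$.*

For fleets without pumps and with nonnegative unit revenues, $\Lambda=\hat V_S$, and the guarantee is multiplicative.

Very small reservoirs depress $k$ and are best left outside $S$. This costs little if they are small relative to the natural discharge.

**Proposition 5.** *Let the reservoir bounds be constant and contain $w_0$, and fix a path to the river for each reservoir. Suppose that routing all inflows along these paths puts, in every hour, at least $\underline z>0$ on each arc of the paths that start outside $S$. Then $V_S\ge V\underline z/(\underline z+\omega)$, where $\omega=\sum_{r\notin S}(\overline w_r-\underline w_r)$.*

## 5. Case Study: Stylized Fleets

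We now examine the sharpness of Theorem 1. All instances have deterministic data, unit efficiencies and no pumps. Each reservoir starts full, has lower bound $0$ and drains directly into the river. All bids are allocated, and $\rho_t^u=1-\rho_t^v$ is a Bernoulli variable with mean $q$. Thus $x_t=y_t$, and we take $\gamma=0$.

The unit revenues $(\alpha_t^b,\alpha_t^u,\alpha_t^v)$ are $(0,1,0)$ on a *reserve day* and $(P,0,P)$ on a *spot day* with price $P$. The set $S$ contains all reservoirs, and we write $\hat V=\hat V_S=\Lambda$.

**Proposition 6.**

*(a) For all $H$ and $q\in(0,1)$, there are one-reservoir instances with $k\to\infty$ along which $V_\emptyset/V\to q$ and $\liminf\sqrt k\,(\hat V-V)/\hat V>0$.*

*(b) There are two-reservoir instances with arbitrarily large $k$ for which $\hat V-V\ge\frac1{64}\sqrt{\log(2RT)/k}\;\hat V$.*

*(c) There are two-reservoir instances with arbitrarily large $k$ for which deleting the backup branches raises the value of (3) to at least $\frac87V$.*

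*(d) Computing $V$ is #P-hard, even for one reservoir and two days.*

By (a), the information restriction can forfeit about 99% of the revenues when 1% of the capacity is called, on instances where our loss tends to zero. Part (a) also shows that the order $k^{-1/2}$ is optimal for fixed $H$. By (b), a bound that is uniform in $H$ needs the logarithm. By (c), such a bound fails with only one worst-case and one nominal path, which is the structure of the heuristic in Section 5 of Schindler et al. Finally, (d) rules out an exact linear programming reduction computable in polynomial time, unless $\mathrm{FP}=\#\mathrm P$.

## Appendix: Proofs and Auxiliary Results

**Proof of Lemma 1.** Admissible flows satisfy $f\ge g-p\ge-\overline p_t$ and produce at least $-\zeta_t^\top\overline p_t$. On each arc, $\eta g-\zeta p\le\min\{\zeta(g-p),\eta(g-p),\eta\overline g\}$, so they produce at most $Q_t(f)$.

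Conversely, for $\lambda\in[0,1]$ set
$$g=\lambda\min\{f^+,\overline g_t\},\qquad p=\lambda f^-+(1-\lambda)\overline p_t,\qquad z=f-g+p\ge0.$$
These flows are admissible. Their output moves continuously from $-\zeta_t^\top\overline p_t$ at $\lambda=0$ to $Q_t(f)$ at $\lambda=1$. $\square$

We repeatedly use two standard facts about linear systems with a fixed matrix. The right-hand sides for which the system is feasible form a closed set, and the solution of least weighted Euclidean norm is continuous on this set. The latter provides measurable selections.

**Proof of Proposition 1.** Fix a feasible policy of $(\mathrm C_S)$. Let $\hat b_t,\hat u_t,\hat v_t,\hat w_t$ be the conditional expectations of its bids and levels given $\mathcal G_T$. By Assumption 1, this operation integrates out the allocations and activations and creates no dependence on later exogenous data. The new variables therefore have the measurability required in (3). They obey the bounds on bids and levels, and they preserve the objective value.

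For an event $C$ of positive probability that is determined by allocations and activations, let $\mathbb E_C$ denote expectation under $\mathbb P[\,\cdot\mid C]$.

*Nominal menus.* Let entry $j$ for hour $t$ of day $d$ be $\mathbb E_{\{J_t=j\}}[f_t\mid\mathcal G_T]$. The menu is $\mathcal G_t$-measurable and has mean $\mathbb E[f_t\mid\mathcal G_T]$, which gives the dynamics of $\hat w_t$. The bids and the levels $w_{t-1,r},w_{t,r}$ with $r\notin S$ are $\mathcal I_d$-measurable. Given $\mathcal G_T$, they are thus independent of all allocations and activations of day $d$. Conditioning the constraints of (C) and applying Jensen's inequality to $Q_t$ yields (2).

*Branches.* Fix $t_{d-1}\le t<t_d$ and $\delta\in(0,1)$. Let $C$ be the event that $\rho_\tau^u\ge1-\delta$ and $\rho_\tau^v\le\delta$ for all $t<\tau\le t_d$. For the opening branch, require also that $\kappa_\tau^u=1$ for these $\tau$. Then $\mathbb P[C]>0$. Set
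$$f_\tau^t=\mathbb E_C[f_\tau\mid\mathcal G]\quad\text{with }\mathcal G=\mathcal B_d$$
for the opening branch, and
$$f_\tau^t(j)=\mathbb E_{C\cap\{\kappa_\tau^u=j\}}[f_\tau\mid\mathcal G]\quad\text{with }\mathcal G=\mathcal G_t$$
for a backup branch. In both cases, $\hat f_\tau^t=\mathbb E_C[f_\tau\mid\mathcal G]$.

The event $C$ is independent of $(w_t,\mathcal G_T)$, and the day's inflows are $\mathcal G$-measurable. Hence
$$\hat w_t+\sum_{i=t+1}^\tau(\phi_i+M\hat f_i^t)=\mathbb E_C[w_\tau\mid\mathcal G]\in[\underline w_\tau,\overline w_\tau].$$
On $C$ we have $x_\tau\ge(1-\delta)\kappa_\tau^u$ and $y_\tau\ge1-\delta$. The argument for nominal menus thus yields (2) with all call levels multiplied by $1-\delta$.

For fixed bids and mean levels, the branch constraints form a linear system in which $\delta$ affects only the right-hand side. Letting $\delta\downarrow0$ along a sequence shows that the system with $\delta=0$ is almost surely feasible. Its least-norm solution is a $\mathcal G$-measurable branch. $\square$

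**Proof of Proposition 2.** Let $V'$ be the value under the end-of-day restriction. Clearly $V_\emptyset\le V'$.

In a plan for $S=\emptyset$, the opening branches generate the levels $\hat w_t$ and satisfy $Q_t\ge b_t+u_t+v_t$. Following them is feasible in $(\mathrm C_\emptyset)$, so $\hat V_\emptyset\le V_\emptyset$.

Now take a policy whose levels $w_{t_d}$ are $\mathcal I_d$-measurable, and construct its opening branches as above, with $S$ containing all reservoirs. Since $\mathbb E_C[w_{t_d}\mid\mathcal B_d]=\hat w_{t_d}$ for every $\delta$, we may add the constraint that the branch of day $d$ ends at $\hat w_{t_d}$. The branches then join into one feasible trajectory that is known a day ahead. Using its flows in every entry of every menu gives a plan for $S=\emptyset$ with the same objective value. Thus $V'\le\hat V_\emptyset$. $\square$

Propositions 3 and 4 rely on two lemmas. For any menu, define the normalized deviations $n(j)\in\mathbb R^S$ by
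$$n_r(j)=\big(M(f(j)-\hat f)\big)_r\big/c_r.$$
They satisfy $\sum_j\pi_jn(j)=0$. As spills are unlimited, they need not be small a priori.

**Lemma 2.** *Every menu can be modified, preserving (2), its mean and its measurability, so that $|n_r(j)-n_r(j')|\le\nu_r$ for all $j,j'$ and $r\in S$. In particular, $\|n(j)\|_1\le1/k$.*

**Proof.** Let $h(j)=\min\{f(j),\overline g_t\}$. Then $Q_t(h(j))=Q_t(f(j))$, and $|(M(h(j)-h(j')))_r|\le\Delta_r$ for every reservoir $r$. Consider all menus $h(j)+z(j)$ with $z(j)\ge0$ that have mean $\hat f$ and satisfy the equations in (2). The original menu is among them, and all of them satisfy (2) because $Q_t$ is nondecreasing. Choose the one that minimizes $\sum_j\pi_j\|z(j)\|_2^2$.

Fix $j\ne j'$ and set $\xi=z(j)-z(j')$. Orient the arcs by the signs of $\xi$, and decompose $\xi$ into cycle flows and path flows from nodes with net outflow to nodes with net inflow. Suppose that some component $\chi\ne0$ satisfies $(M\chi)_r=0$ for all reservoirs $r\notin S$. For small $\delta>0$, replace $z(j)$ by $z(j)-\delta\chi/\pi_j$ and $z(j')$ by $z(j')+\delta\chi/\pi_{j'}$. This is feasible because $\chi$ has the signs of $\xi$. The objective changes at the rate $-2\chi^\top\xi<0$, a contradiction.

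Every component is therefore a path with an endpoint at a reservoir outside $S$. For $r\in S$, it follows that
$$|(M\xi)_r|\le\sum_{r'\notin S}|(M\xi)_{r'}|=\sum_{r'\notin S}\big|(M(h(j)-h(j')))_{r'}\big|\le\sum_{r'\notin S}\Delta_{r'},$$
where the equality uses (2). Adding the contribution $\Delta_r$ of $h$ proves the first claim. Averaging over $j'$ gives $|n_r(j)|\le\nu_r$ and hence the second. $\square$

From now on, all menus are as in Lemma 2.

**Lemma 3.** *Fix a plan, $\beta\in[0,1]$ and $\mathcal I_d$-measurable factors $\lambda_d\in[0,1]$. Suppose that, in each hour $t$ of each day $d$, the $\mathcal F_t$-measurable flow $F_t$ is built from one of the plan's menus for that hour, with realized index $J$, as*
$$F_t=\gamma\hat f+\sum_ja_jf(j),\qquad a_j\ge0,\quad\sum_ja_j=1-\gamma,\quad a_J\ge(1+\gamma)\lambda_d.\tag{4}$$
*Suppose also that the levels $W_t$ generated by these flows lie in $[\underline w_t-\beta c,\overline w_t+\beta c]$. Then the bids $(1-\beta)(b_t,\lambda_du_t,\lambda_dv_t)$ and the flows $(1-\beta)F_t+\beta z_t^\circ$ satisfy the constraints of $(\mathrm C_S)$. If the hypotheses hold only up to the end of some day, then so does the conclusion.*

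**Proof.** Let $(\hat x,\hat y)$ be the mean call levels of the menu. For all three kinds of menus, $x_t\le(1+\gamma)x_J+\gamma\hat x$, and likewise for $y_t$. This is (1) for nominal menus and follows from $x_t\le x_J$ and $y_t\le y_J$ otherwise. Concavity and (2) give
$$Q_t(F_t)\ge b_t+(a_Jx_J+\gamma\hat x)u_t+(a_Jy_J+\gamma\hat y)v_t\ge b_t+\lambda_d(x_tu_t+y_tv_t).$$
As $Q_t(z_t^\circ)\ge0$, concavity also yields the delivery constraint for the mixed flows. The lower bounds on bids and flows are preserved.

The mixed flows generate the levels $(1-\beta)W_t+\beta w_t^\circ$, which lie in $[\underline w_t,\overline w_t]$ by Assumption 2. For $r\notin S$, we have $W_{t,r}=\hat w_{t,r}$ by (2), so these levels are known at bidding time. $\square$

In the next two proofs, let $\varepsilon$ denote the respective error term. We may assume that $\varepsilon+2\gamma<1$, since otherwise the idle schedule earns $0\ge\Pi-(\varepsilon+2\gamma)\Gamma$. Both policies multiply each revenue term of the plan by a random factor in $[0,1]$. These terms are $\mathcal G_T$-measurable, and shrinking a negative term causes no loss. It thus suffices to establish feasibility and to show that each factor has conditional mean at least $1-\varepsilon-2\gamma$ given $\mathcal G_T$. We condition on $\mathcal G_T$ throughout, which fixes the plan.

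**Proof of Proposition 3.** Let $\beta=\sqrt{H/k}$ and $B=[-\beta,\beta]^S$, and let $n_t$ be the deviations of the nominal menus. Introduce independent auxiliary variables $Y_0$, uniform on $B$, and $J_t'$, distributed as $J_t$. Define
$$
(Y_t,I_t)=\begin{cases}\big(Y_{t-1}+n_t(J_t)-n_t(J_t'),\ J_t\big)&\text{if the first component lies in }B,\\ \big(Y_{t-1},\ J_t'\big)&\text{otherwise.}\end{cases}
$$
In both cases, $Y_t-Y_{t-1}=n_t(I_t)-n_t(J_t')$.

The proposed step $\sigma=n_t(J_t)-n_t(J_t')$ is symmetric and independent of $Y_{t-1}$. If $Y_{t-1}$ is uniform on $B$, then for Borel sets $E\subseteq B$,
$$\mathbb P[Y_t\in E]=\frac{\mathbb E\big[\operatorname{vol}(E\cap(B+\sigma))+\operatorname{vol}(E\setminus(B-\sigma))\big]}{\operatorname{vol}B}=\frac{\operatorname{vol}E}{\operatorname{vol}B}.$$
Hence every $Y_t$ is uniform on $B$.

Let $\langle\cdot\rangle$ denote the average over the auxiliary variables only. Set
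$$F_t=\gamma\hat f_t+(1-\gamma)\langle f_t(I_t)\rangle,\qquad\theta_d=\big\langle\mathbf 1\{|Y_{t_{d-1},r}|\le\beta-H\nu_r\ \ \forall r\in S\}\big\rangle.$$
Then $F_t$ is $\mathcal F_t$-measurable and $\theta_d$ is $\mathcal I_d$-measurable. On the event in the definition of $\theta_d$, Lemma 2 ensures that all $H$ steps of day $d$ are accepted. Thus (4) holds with $\lambda_d=(1-2\gamma)\theta_d$, because $a_J\ge(1-\gamma)\theta_d\ge(1+\gamma)\lambda_d$.

Since $\langle n_t(J_t')\rangle=0$ and $\langle Y_0\rangle=0$, we have for $r\in S$ that
$$\frac{W_{t,r}-\hat w_{t,r}}{c_r}=(1-\gamma)\sum_{\tau\le t}\langle n_{\tau,r}(I_\tau)\rangle=(1-\gamma)\langle Y_{t,r}\rangle\in[-\beta,\beta].$$
Lemma 3 therefore yields a feasible policy. Finally, uniformity gives
$$\mathbb E[\theta_d\mid\mathcal G_T]=\prod_{r\in S}\Big(1-\frac{H\nu_r}\beta\Big)^+\ge1-\frac H{k\beta}=1-\beta.$$
Each revenue factor thus has conditional mean at least $(1-\beta)^2(1-2\gamma)\ge1-2\beta-2\gamma$. $\square$

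**Proof of Proposition 4.** Let $\beta=3\sqrt{\log(2RT)/k}$, so that $\varepsilon=3\beta<1$ and $k>1$.

*Feedback.* Given a state $X\in\mathbb R^S$ and a menu with realized index $J$, define
$$F=(1-\gamma-\beta)f(J)+\gamma\hat f+\sum_j\pi_j\big(\beta-k\,X^\top n(j)\big)f(j).\tag{5}$$
If $\|X\|_\infty\le\beta$, all weights are nonnegative by Lemma 2, and (4) holds with $\lambda_d=1-2\gamma-\beta$. Adding $(M(F-\hat f))_r/c_r$ to each $X_r$ gives the new state
$$X'=(I-k\Sigma)X+(1-\gamma-\beta)\,n(J),\qquad\Sigma=\sum_j\pi_jn(j)n(j)^\top.\tag{6}$$
Note that $0\preceq k\Sigma\preceq I$.

*Policy.* Starting from $X_0=0$, apply (6) along the nominal menus to obtain $X_1,X_2,\dots$. For each hour $t$ of day $d$, set $X_t^t=X_t$. If $t<t_d$, continue along the backup branch leaving at $t$ to obtain $X_\tau^t$ for $t<\tau\le t_d$. These states are $\mathcal F_t$-measurable because the day's allocations are known. Call hour $t$ *safe* if $\|X_\tau^t\|_\infty\le\beta$ for all $t\le\tau\le t_d$.

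Use (5) with the nominal menus until the first unsafe hour $t^*$. From hour $t^*$ to the end of that day, use (5) with the branch leaving at $t^*-1$. If this is a backup branch, its states are bounded by $\beta$ because hour $t^*-1$ was safe. If it is an opening branch, then $n=0$ and the state remains $X_{t^*-1}$.

In every hour, the levels $W$ thus differ by at most $\beta c$ from nominal or branch levels that are feasible in (3). Lemma 3 provides feasible bids and flows up to the end of the day containing $t^*$. On all later days, bid nothing, stop the machines and spill so that $w_t=\min\{w_{t-1},\overline w_t\}$. These levels are known in advance, and they are feasible because $\underline w_t$ is nonincreasing.

*Probability of an unsafe hour.* Fix a coordinate $X_{\tau,r}^t$. It results from $\tau$ applications of (6) with the independent indices $J_1,\dots,J_t,\kappa_{t+1}^u,\dots,\kappa_\tau^u$. Let $N_i$ be the realized deviation in step $i$, and let $\Sigma_i$ be its covariance matrix. Let $\ell_\tau$ be the $r$-th unit vector, and set $\ell_{i-1}=(I-k\Sigma_i)\ell_i$. Then
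$$X_{\tau,r}^t=(1-\gamma-\beta)\sum_{i\le\tau}\ell_i^\top N_i,\qquad\|\ell_{i-1}\|_2^2\le\|\ell_i\|_2^2-k\,\ell_i^\top\Sigma_i\ell_i.$$
The summands are independent and centered. As $\|\ell_i\|_2\le1$, they are bounded in absolute value by $1/k$. Telescoping the inequality shows that their variances add up to at most $1/k$. Bernstein's inequality gives
$$\mathbb P\big[|X_{\tau,r}^t|>\beta\big]\le2\exp\Big(-\frac{k\beta^2}{2+2\beta/3}\Big)\le2(2RT)^{-3}.$$
There are at most $RT^2$ such coordinates, so an unsafe hour occurs with probability at most $1/T$.

If $T\le k\beta$, then $|X_{\tau,r}^t|\le T/k\le\beta$ always, and no hour is unsafe. Otherwise $1/T<1/(k\beta)\le\beta$, because $k\beta^2>1$. In both cases, the probability of an unsafe hour is at most $\beta$. Each revenue factor thus has conditional mean at least $(1-\beta)^2(1-2\gamma-\beta)\ge1-3\beta-2\gamma$. $\square$

**Proof of Theorem 1.** Proposition 2 covers $S=\emptyset$, and Proposition 1 gives the upper bound. The lower bounds follow from Propositions 3 and 4 by using $\Gamma\le\Lambda$ and taking the supremum over all plans. $\square$

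**Proof of Proposition 5.** Let $\chi_r$ be the unit flow along the path of $r$, and set $\beta=\omega/(\underline z+\omega)$. Given a feasible policy of (C), multiply its bids by $1-\beta$ and use the flows
$$f_t'=(1-\beta)f_t+\beta\sum_r\phi_{t,r}\chi_r+(1-\beta)\sum_{r\notin S}(w_{t,r}-w_{t-1,r})\chi_r.$$
As $\beta\underline z=(1-\beta)\omega$, we have $f_t'\ge(1-\beta)f_t\ge-\overline p_t$ and hence $Q_t(f_t')\ge(1-\beta)Q_t(f_t)$. The new levels are $(1-\beta)w_{t,r}+\beta w_{0,r}$ for $r\in S$ and $w_{0,r}$ otherwise. The new policy is therefore feasible in $(\mathrm C_S)$, and it earns the fraction $1-\beta$ of the original revenues. $\square$

**Proof of Proposition 6.** Without pumps, $b_t\ge0$. Full activation has positive probability, so the sum of a day's bids cannot exceed the water that can be turbined on that day. We take $q=1/2$ in (b)–(d).

*(a)* Take one reservoir of size $K=qT+H\le T$, a unit turbine, no inflows and only reserve days. Then $k=K/2$, and $V_\emptyset=K$ by Proposition 2. The bids $u_t\equiv1$ extend to a plan, because the mean level $K-qt$ never drops below $H$. Hence $\hat V=T$. Theorem 1 gives $V/T\to1$ as $T\to\infty$, so $V_\emptyset/V\to q$.

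Let $Z=\sum_tx_t$. Every feasible policy satisfies $\sum_tx_tu_t\le\min\{K,Z\}$. As $u_t$ is independent of $x_t$, we obtain $qV\le qT-\mathbb E(Z-K)^+$. By the central limit theorem, $\liminf\mathbb E(Z-K)^+/\sqrt T>0$, which proves the second claim.

*(b)* Take integers $4\le K\le N\le e^K$, two reservoirs of size $K$ with unit turbines, and $H=2K+1$. Then $k=K/4$. In the first hour of each day, both turbines are unavailable and reservoir 1 receives the inflow $K$. There are no other inflows. After $N$ reserve days comes one spot day with price $2N$, on which turbine 1 is unavailable.

Consider the plan that bids $u_t=1$ in the $2K$ operating hours of each reserve day and serves the nominal path from reservoir 1. After $i$ operating hours, the mean stock $2K-i/2$ covers the remaining bids $2K-i$, so all branches exist. Selling the content of reservoir 2 on the last day gives $\hat V\ge4NK$.

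Now fix a feasible policy and a reserve day, and condition on the information at bidding time. Write $\sum_tu_t=2K-\delta$, where $\delta\in[0,2K]$. Reservoir 2 loses at least $(\sum_tx_tu_t-K)^+$ on this day. The expectation of this quantity is convex and symmetric in the bids. It is therefore at least
$$L=\mathbb E\Big(\big(1-\tfrac\delta{2K}\big)Z-K\Big)^+,\qquad Z\sim\operatorname{Bin}(2K,\tfrac12).$$
Let $j=\lfloor\sqrt{K\log N}/2\rfloor\in[1,K/2]$. Then
$$\mathbb P[Z=K+j]\ge4^{-K}\binom{2K}K\Big(1-\frac jK\Big)^j\ge\frac{e^{-2j^2/K}}{2\sqrt K}\ge\frac1{2N}.$$
On this event, the expression inside $L$ is at least $j-\delta$, so $2NL\ge j-\delta$. The day's revenue, net of the expected loss on the spot day, is thus at most $2K-\delta-2NL\le2K-j$. Hence $V\le4NK-Nj$.

Since $j\ge\sqrt{K\log N}/4$ and $2RT=4(N+1)(2K+1)\le N^4$, we conclude that
$$\frac{\hat V-V}{\hat V}\ge\frac j{4K}\ge\frac1{64}\sqrt{\frac{\log(2RT)}k}.$$

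*(c)* Take two reservoirs of size $K$ with unit turbines, no inflows and $H=2K$, so that $k=K/4$. Day 1 is a reserve day on which turbine 2 is available only in the first $K$ hours. Day 2 is a spot day with price 2 on which only turbine 2 is available.

Without backup branches, the bids $u_t\equiv1$ are feasible on day 1. The opening branch empties reservoir 2 and then reservoir 1, while the nominal path uses only reservoir 1. Selling the content of reservoir 2 on day 2 gives the value $4K$.

In a plan with all branches, let $U_1$ and $U_2$ be the total reserve-up bids in the two halves of day 1. Let $L$ be the mean release from reservoir 2 in the first half. The capacity of turbine 1 forces $L\ge(U_1-K)/2$. The branch leaving at hour $K$ forces $U_2\le K-U_1/2+L$. The plan's value is thus at most
$$U_1+U_2+2(K-L)\le3K+U_1/2-L\le\tfrac72K.$$
By Proposition 1, $V\le\frac72K$.

*(d)* We reduce from the #P-hard problem of counting knapsack solutions, in the spirit of Dyer and Stougie (2006) and Hanasusanto et al. (2016). Given positive integers $a_1,\dots,a_H$, take one reservoir of size $K=\sum_ta_t$ without inflows. Day 1 is a reserve day with turbine capacities $a_t$. Day 2 is a spot day with price 1 and total turbine capacity $\ell\in\{0,\dots,K\}$. The optimal value is
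$$V(\ell)=\max_{0\le u\le a}\ \sum_tu_t+\mathbb E\min\Big\{\ell,\ K-\sum_tx_tu_t\Big\}.$$
The objective increases in each $u_t$, so $u=a$ is optimal. For $\ell\ge1$, the number $2^H(V(\ell)-V(\ell-1))$ therefore counts the vectors $x\in\{0,1\}^H$ with $a^\top x\le K-\ell$. $\square$
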